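\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\sd}{\mathbin{\triangle}}
\begin{document}
\pagestyle{headings}
\mainmatter

\title{A Short Proof of the Lower Bounds for Planar Correlation Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Lower Bounds for Planar Correlation Clustering}
\institute{}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the guarantees behind the PlanarCC
algorithm of Yarkony, Ihler and Fowlkes. The cost of clustering a planar graph
is at least $3/2$ times the cost of its best cut. It is also at least the value
of a linear program over cuts, whose variables can be confined to a small box
without loss. The original arguments rest on the four-color theorem and on the
description of the planar cut polytope. One elementary lemma about a lightest
path in the dual graph replaces both.
\end{abstract}

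\section{Introduction}

We consider the problem of partitioning a planar graph, with edge weights of
either sign, so as to minimize the weight of the edges between parts. In image
segmentation the vertices are superpixels and the weights record the evidence
for or against a boundary. Lower bounds are useful here because they can
certify that a proposed segmentation is optimal.

Yarkony et al.~\cite{YIF} obtain two such bounds from two-way cuts. The first,
their Proposition~1, is $3/2$ times the minimum weight of a cut. Its proof is
an averaging argument that reaches arbitrary planar partitions through the
four-color theorem. The second is the linear program solved by their algorithm.
To show that its box constraints cost nothing, their Appendix~B invokes the
description of the cut polytope by Barahona and Mahjoub~\cite{BM}, passes to a
dual decomposition over cycles, and iteratively repairs an optimal solution.

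The shortest route to the second result that we know in the literature comes
from Yarkony and Fowlkes~\cite[Appendix~A]{YF}, who observe that truncating a
vector at $1$ preserves the cycle inequalities. One must add linear programming
duality and the theorem that these inequalities define the planar cut cone, and
the difficulty lies in that theorem. Yarkony~\cite{Y14} also relates PlanarCC
to the cycle relaxation, and Lange et al.~\cite{LKA} compute lower bounds by
packing cycles that have one negative edge. When all weights are $-1$, the
first result says that some cut contains two thirds of the edges. Gorantla and
Velusamy~\cite{GV} deduce this case from a packing theorem for planar
$T$-joins. The weighted statement can also be deduced from~\cite{BM}.

In this paper, we prove both results with no coloring theorem, no quoted
polyhedral description and no linear programming duality. Each follows in one
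paragraph from Lemma~\ref{lem:peel}. That lemma is the fractional form of
Seymour's planar multiflow theorem~\cite{Sey79,Sey81}, and we prove it in full.
The two devices used, looking at the end of a lightest path and reversing signs
on a cycle of weight zero, come from Seb\H{o}'s work on
$T$-joins~\cite{Seb87,Seb90}, and Lemma~\ref{lem:face} is a real-weighted
version of his key lemma. What we contribute is the two deductions and a
streamlined use of these devices, which needs no reduction to bipartite graphs
with unit weights and no analysis of how a cycle meets the path.

\section{Correlation Clustering}

Let $G=(V,E)$ be a finite loopless graph, possibly with parallel edges, and let
$\theta\in\mathbb{R}^E$. For $F\subseteq E$ write
$\theta(F)=\sum_{e\in F}\theta_e$. We represent a partition of $V$ by the set
$X$ of edges joining different parts. Let $CC^\star=CC^\star(\theta)$ be the
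minimum of $\theta(X)$ over all partitions, and $CC_k^\star$ the minimum over
partitions into at most $k$ parts, not necessarily connected. For $k=2$ the
sets $X$ are the {\em cuts}, and they include $\emptyset$. Define
\[
\Omega=\{\lambda\in\mathbb{R}^E:\lambda(A)\geq 0\text{ for every cut }A\},
\qquad
B(\lambda)=\sum_{e\in E}\min\{\theta_e-\lambda_e,0\}.
\]
Inequalities and maxima between vectors are taken coordinate by coordinate.

\begin{theorem}[Yarkony, Ihler and Fowlkes~\cite{YIF}]\label{thm:main}
Let $G$ be planar.
\begin{enumerate}
\item[(a)] $0\geq CC_2^\star\geq CC^\star\geq\frac32\,CC_2^\star$.
\item[(b)] $\Omega=\{\lambda:CC^\star(\lambda)=0\}$, and
\begin{equation}\label{eq:LP}
CC^\star\;\geq\;\max_{\lambda\in\Omega}B(\lambda)\;=
\max_{\substack{\lambda\in\Omega\\ \theta\leq\lambda\leq\max\{0,\theta\}}}\;
\sum_{e\in E}(\theta_e-\lambda_e).
\end{equation}
\end{enumerate}
\end{theorem}

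Call an edge set {\em even} if every vertex has even degree in it. We use two
textbook facts about planarity. It is preserved by deleting and contracting
edges. Also, for a connected plane graph $G$ and its dual $G^*$, the cuts of
either graph are exactly the even sets of the other.

\section{Cuts and Cycles}

Given weights $\lambda$ and a cut $A$, let $\lambda^A$ be obtained by reversing
the signs on $A$. For every $F\subseteq E$,
\begin{equation}\label{eq:switch}
\lambda^A(F\sd A)=\lambda(F\setminus A)-\lambda(A\setminus F)
=\lambda(F)-\lambda(A).
\end{equation}
Since $F\mapsto F\sd A$ permutes the cuts, we have $\lambda^A\in\Omega$
whenever $A$ is a cut of minimum $\lambda$-weight. When $\lambda\in\Omega$,
these are the cuts of weight zero, and we call them {\em tight}.

A {\em cycle vector} has value $-1$ on one edge of a cycle, $+1$ on the other
edges of that cycle, and $0$ elsewhere. A cut meets a cycle in an even number
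of edges, so every cycle vector lies in $\Omega$.

\begin{lemma}\label{lem:face}
Let $G$ be planar and let $\lambda\in\Omega$ have a negative entry. Then there
is a cycle vector $\mu$ that has the same sign as $\lambda$ on every edge of
its cycle and satisfies $\mu(A)=0$ for every tight cut $A$.
\end{lemma}

\begin{proof}
Delete the edges of weight zero and keep one component that contains a negative
edge. Its cuts have nonnegative weight, and tight cuts restrict to tight cuts.
So we may assume that $G$ is connected and $\lambda$ has no zero entry.

Call an edge set of $G^*$ a {\em join} if it has at most two vertices of odd
degree, and let $P$ be a join of minimum weight. A single edge is a join, so
$\lambda(P)<0$. Even sets of $G^*$ have nonnegative weight, so $P$ has two odd
vertices $a$ and $b$. Let $S$ be the set of non-loop edges of $G^*$ at $b$. We
claim that
\begin{equation}\label{eq:one}
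\text{exactly one edge of $S$ has negative weight.}
\end{equation}
Indeed, $P$ is the disjoint union of an $a$--$b$ path $Q$ and an even set, so
$Q$ is also a minimum join. For $e\in S$ the set $Q\sd\{e\}$ is a join, and so
is no lighter than $Q$. Hence $\lambda_e<0$ if $e\in Q$ and $\lambda_e>0$
otherwise. The path $Q$ has exactly one edge $f$ in $S$, which proves the
claim.

Now let $A$ be a tight cut. Then $\lambda^A$ lies in $\Omega$ and has no zero
entry. Since $A$ is even in $G^*$, the map $J\mapsto J\sd A$ permutes the joins
and preserves their odd vertices. By (\ref{eq:switch}), $P\sd A$ is therefore a
minimum join for $\lambda^A$ with odd vertices $a$ and $b$. So (\ref{eq:one})
holds for $\lambda^A$ as well. This means that $A\cap S$ is either empty or
consists of $f$ and one other edge.

Finally, $S$ is a cut of $G^*$, hence even in $G$, so $f$ lies on a cycle
$D\subseteq S$ of $G$. Let $\mu$ be the cycle vector on $D$ with $\mu_f=-1$. A
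tight cut meets $D$ in an even number of edges, hence in none or in $f$ and one
other. In both cases its $\mu$-weight is zero. \qed
\end{proof}

Subtracting such vectors one at a time removes all the negative entries.

\begin{lemma}\label{lem:peel}
If $G$ is planar and $\lambda\in\Omega$, then $\lambda\geq\sum_\mu t_\mu\mu$
for some coefficients $t_\mu\geq0$, where $\mu$ ranges over the cycle vectors.
\end{lemma}

\begin{proof}
We use induction on the total number of edges and cuts of nonzero weight. If
$\lambda\geq0$, take all coefficients zero. Otherwise take $\mu$ from
Lemma~\ref{lem:face}. In $\lambda-t\mu$, every edge or cut that had weight zero
still has weight zero. Increase $t$ from $0$ until some further edge or cut
first reaches weight zero. This must happen, because the weights on the cycle
move toward zero. The resulting vector $\lambda-t\mu$ is still in $\Omega$, and
the induction hypothesis applies to it. \qed
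\end{proof}

\section{Clusterings and Two-Colorings}

To compare a clustering with a cut, we contract the clusters and reverse the
signs on a minimum cut of what remains.

\begin{proof}[of Theorem~\ref{thm:main}(a)]
The first two inequalities hold because $\emptyset$ is a cut and cuts are
partitions. For the third, take an optimal partition $X$. Splitting its parts
into components does not change $X$, so assume that they are connected.
Shrinking each part to a vertex gives a loopless planar graph $H$ with edge set
$X$, whose cuts are cuts of $G$. Let $A$ be a cut of $H$ of minimum
$\theta$-weight, so that Lemma~\ref{lem:peel} applies to $\theta^A$ on $H$.

Set $d_e=1$ on $A$ and $d_e=2$ on $X\setminus A$. Every cycle vector $\mu$ of
$H$ has $\mu\cdot d\geq0$: on a cycle with three or more edges because
$2\leq1+1$, and on a cycle with two edges because parallel edges have the same
value of $d$. As $d\geq0$, the lemma gives
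\[
0\leq\theta^A\cdot d=-\theta(A)+2\,\theta(X\setminus A)
=2\,\theta(X)-3\,\theta(A).
\]
Thus $CC^\star=\theta(X)\geq\frac32\,\theta(A)\geq\frac32\,CC_2^\star$. \qed
\end{proof}

Proposition~1 of~\cite{YIF} also gives the chain in (a) for arbitrary graphs,
with $CC_4^\star$ in place of $CC^\star$. That part is immediate, and we recall
the original argument for completeness. The first two inequalities hold as
above. The three ways of grouping four parts into two pairs give three cuts
that together cover each edge of $X$ twice and no other edge, so
$2\,\theta(X)\geq3\,CC_2^\star$.

\section{Lower-bounding by Linear Programming}

The box constraints are harmless because a cycle vector has only one negative
entry. Removing it from a combination can damage only one term of $B$.

\begin{proof}[of Theorem~\ref{thm:main}(b)]
Fix $\lambda\in\Omega$. For any partition $X$, the cuts that isolate its parts
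cover each edge of $X$ twice and no other edge, so $\lambda(X)\geq0$. Hence
$CC^\star(\lambda)=0$, and conversely this equation implies
$\lambda\in\Omega$. It also follows that
$\theta(X)\geq(\theta-\lambda)(X)\geq B(\lambda)$, which is the inequality in
(\ref{eq:LP}).

Since $B$ is nonincreasing in each coordinate, Lemma~\ref{lem:peel} gives a
combination $\sigma=\sum_\mu t_\mu\mu$ with $t\geq0$ and
$B(\sigma)\geq B(\lambda)$. By compactness, among all $t$ with these two
properties we can choose one that minimizes $\sum_\mu t_\mu$. Suppose that
$\sigma_e>\max\{0,\theta_e\}$ for some edge $e$. Then some $\mu$ has $t_\mu>0$
and $\mu_e=1$. Reduce $t_\mu$ by
$\varepsilon=\min\{t_\mu,\sigma_e-\theta_e\}>0$. The term of $B(\sigma)$ at $e$
gains $\varepsilon$, the term at the negative edge of $\mu$ loses at most
$\varepsilon$, and no other term decreases. This contradicts the choice of $t$,
so $\sigma\leq\max\{0,\theta\}$.

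Put $\lambda'=\max\{\sigma,\theta\}$. Then $\lambda'\in\Omega$, because
$\lambda'\geq\sigma$ and $\sigma\in\Omega$. Moreover,
\[
\theta\leq\lambda'\leq\max\{0,\theta\},\qquad
\sum_{e}(\theta_e-\lambda'_e)=B(\sigma)\geq B(\lambda).
\]
So every $\lambda\in\Omega$ is matched by a feasible point of the right-hand
program in (\ref{eq:LP}). The feasible set of that program is a compact subset
of $\Omega$ on which its objective equals $B$. Both maxima are therefore
attained, and they are equal. \qed
\end{proof}

\section{Conclusion}

We have derived both lower bounds of~\cite{YIF} from one observation. After
zero edges are deleted, the face at the end of a lightest dual path has exactly
one negative edge, and this remains true when the signs on a tight cut are
reversed. Subtracting cycles found in this way gives Lemma~\ref{lem:peel}. The
factor $3/2$ then comes from the inequality $2\leq1+1$, and the box constraints
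come from discarding surplus cycles.

\section*{Appendix A: The hypotheses are needed}

The following examples are not used in the proof.

\medskip\noindent\textbf{Planarity.}
On $K_5$ with all weights $-1$ we have $CC^\star=-10$ and $CC_2^\star=-6$, so
(a) fails. For (b), name the vertices $a_1,a_2,b_1,b_2,b_3$, and let $\lambda$
be $+1$ on the edges $a_ib_j$ and $-1$ on the other four. A cut with $p$ of the
$a_i$ and $q$ of the $b_j$ on one side has weight $(q-p)(q-p-1)\geq0$, so
$\lambda\in\Omega$. Let $\theta$ agree with $\lambda$ except that
$\theta_{a_1b_1}=0$. Then $B(\lambda)=-1$. The three cuts isolating $\{b_1\}$,
$\{a_1,b_2\}$ and $\{a_1,b_3\}$ each have $\theta$-weight $-1$. Inside the box
only negative edges can be raised, and each lies in exactly two of these cuts.
So the right-hand side of (\ref{eq:LP}) is at most $-3/2$.

\medskip\noindent\textbf{The full set of cuts.}
A remark in Appendix~A of~\cite{YIF} can be read as extending the equality in
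(\ref{eq:LP}) to any subset of the cut constraints. That extension is false.
Take a star with edges $e,f,g$ and $\theta=(0,-1,-1)$, and impose only the cuts
$\{e,f\}$ and $\{e,g\}$. The vector $\lambda=(1,-1,-1)$ satisfies both
constraints and has $B(\lambda)=-1$. The only feasible point in the box is
$\lambda=0$, whose value is $-2$.

\end{document}
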